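# Recovering Extensive-Form Games from Their Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenwald, Li, and Sodomka transform an extensive-form game (EFG) with perfect recall into Markov decision processes (MDPs), one for each player and each choice of the other players' strategies. They then learn those MDPs from a black-box simulator. We ask whether the transformation has a converse: if a black box presents an MDP to every player, must it be a game? For two players, we prove that it must, for any number of moves and any pattern of chance. We give the game in closed form, and we determine how much the MDPs reveal about who moved when.

For three players, a known example shows that the converse fails. We prove that it is restored, for any number $n$ of players, if a referee may take moves back. If each player moves at most $H$ times, every such black box can be reproduced exactly with fewer than $(2H+1)^n/2$ moves and takebacks in expectation, whatever the numbers of actions and information sets.

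## 1 Introduction

An extensive-form game (EFG) describes an interaction from the outside, with a single tree that says who moves when. A player sees much less: a stream of information sets, her own actions, and a final outcome. Greenwald, Li, and Sodomka [4] show that, once the other players' strategies are fixed, this view is a tree-shaped Markov decision process, which they call an *observation MDP* (OMDP). Their algorithms for best responses and equilibria use the game only through a black box that simulates these OMDPs.

In this paper, we ask whether that property characterizes games. Suppose a black box maps strategy profiles to random outcomes, and each player faces an OMDP whenever the others' strategies are fixed. Each player's own moves are then ordered in time, but nothing has been assumed about how the moves of different players interleave. Is there always a game tree that produces the same outcomes?

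For two players, the answer is yes (Theorem 1). The closest earlier results, from decentralized control [15] and the foundations of physics [11], cover two agents who each act *once*. They cannot simply be applied move by move, because for three separate agents the statement is false. We instead write down the whole game at once, in terms of the smallest probability with which each pair of information sets can be visited together. The construction also gives sharp bounds on the order of moves (Theorem 2), and it characterizes the matrices that arise in the sequence form.

For more players, a game tree need not exist. We show that a referee who can retract a player's latest move can nevertheless reproduce the black box exactly. For any fixed number of players, the expected number of steps is polynomial in the horizon (Theorem 3), whereas rejection sampling takes exponentially many. If the black box involves no chance, linearly many questions suffice (Theorem 4).

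Section 2 defines our black boxes and reduces the problem to finding a flow. Section 3 treats two players, and Section 4 treats three or more. Section 5 discusses earlier work, and Section 6 concludes. The longer proofs are in the appendices.

## 2 From OMDPs to Weights to Schedules

### 2.1 OMDP Systems

We first describe what one player can observe, without reference to a game.

**Definition 1** (Information tree). *Player $i$'s* information tree *is a finite rooted tree whose levels alternate between* sequences *and* information sets*, where:*

- *The root is the empty sequence $\emptyset$.*
- *The children of a sequence $u$ form a possibly empty set $C(u)$ of information sets.*
- *The children of an information set $x$ are the sequences $xa$, one for each action $a$ in a nonempty set.*

We write $X_i$ for the information sets and $\Sigma_i$ for the sequences. For nodes $p$ and $q$, we write $q\succeq p$ if $q$ is at or below $p$. If $u=xa$, then $u^-$ denotes $x$. **Any term with $\emptyset^-$ as an argument is zero.** The horizon $H$ is the largest number of actions on a path in any player's tree.

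A pure strategy $s_i$ picks an action at every information set of player $i$. It *leads to* a node if it picks every action on the path to that node. A *configuration* is a tuple $\mathbf u=(u_1,\dots,u_n)$ of sequences, one per player. A profile $s$ leads to a tuple of nodes if each $s_i$ leads to its own coordinate.

**Definition 2** (Black box). *A* black box *$P$ consists of:*

- *an information tree for each of $n$ players;*
- *a finite set $Z$ of outcomes, each $z\in Z$ labeled with a configuration $(z_1,\dots,z_n)$;*
- *a probability distribution $P_s$ on $Z$ for each pure profile $s$.*

Several outcomes may share a label. As in [4], the terminal outcome is common to all players. Payoffs are functions of the outcome, so we can ignore them for now. A behavioral strategy is treated as a random pure strategy [9], so it is enough to consider pure profiles.

An EFG *realizes* $P$ if the following hold. Along every play, each player's information sets and actions follow a path from the root of her information tree. Each terminal node carries an outcome labeled with the configuration that was played. Finally, each profile $s$ induces the distribution $P_s$. Such a game has perfect recall, and it has the same best responses and Bayes-Nash equilibria as $P$.

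An *OMDP for player $i$* assigns to each sequence $u$ a distribution $T(u,\cdot)$ on $C(u)\cup\{z: z_i=u\}$. Here $T(\emptyset,\cdot)$ is the initial distribution, and $T(xa,\cdot)$ is the transition law after action $a$ at $x$. As in [4], transitions may be left unspecified at sequences that no policy reaches. We omit beliefs from the state, since with the opponents fixed they are determined by the information set.

**Definition 3** (OMDP system). *A black box is an* OMDP system *if, for every player $i$ and every $s_{-i}$, there is an OMDP for player $i$ in which each policy $s_i$ has outcome distribution $P_{(s_i,s_{-i})}$.*

In this language, the transformation of [4] shows that every black box realized by an EFG is an OMDP system.

### 2.2 OMDP System to Weights Transformation

An OMDP system contains exponentially many MDPs, but one number per outcome describes it.

**Lemma 1.** *A black box is an OMDP system if and only if there are weights $W(z)\ge0$ such that, for all $s$ and $z$,*

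$$P_s(z)=W(z)\,\mathbf 1[s\text{ leads to }(z_1,\dots,z_n)].\tag{1}$$

We write $W(\mathbf u)$ for the total weight of the outcomes labeled $\mathbf u$. For every $s$, these weights sum to 1 over the configurations to which $s$ leads.

### 2.3 Schedule to Game Transformation

To build a game, we must decide whom to call on at each configuration. We record these decisions as a flow.

**Definition 4** (Schedule). *A* schedule *for $W$ consists of real numbers $f_i(x,\mathbf u_{-i})$, one for each player $i$, each $x\in X_i$, and each tuple $\mathbf u_{-i}$ of the other players' sequences, such that at every configuration $\mathbf u$,*

$$\delta(\mathbf u)+\sum_i f_i(u_i^-,\mathbf u_{-i})=W(\mathbf u)+\sum_i\sum_{x\in C(u_i)}f_i(x,\mathbf u_{-i}).\tag{2}$$

*Here $\delta$ is the indicator of $(\emptyset,\dots,\emptyset)$.*

The number $f_i(x,\mathbf u_{-i})$ does not depend on the action chosen at $x$. A referee can therefore follow the flow without knowing the players' strategies.

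> **Algorithm 1: Referee**
>
> Start at $\mathbf u=(\emptyset,\dots,\emptyset)$. Repeatedly choose one of these options, with probability proportional to its weight:
>
> - **Stop** with an outcome $z$ labeled $\mathbf u$. The weight is $W(z)$.
> - **Ask** a player $i$ to move at some $x\in C(u_i)$, and replace $u_i$ by $xa$, where $a$ is her answer. The weight is $\max\{f_i(x,\mathbf u_{-i}),0\}$.
> - **Take back** the last move of a player $i$ with $u_i\ne\emptyset$, replacing $u_i$ by the parent of $u_i^-$. The weight is $\max\{-f_i(u_i^-,\mathbf u_{-i}),0\}$.

**Lemma 2.** *Let $f$ be a schedule for the weights of an OMDP system, and let $s$ be a profile.*

1. *The referee stops with probability 1, and its outcome has distribution $P_s$.*
2. *The expected number of moves and takebacks is at most $\sum_i\sum|f_i(x,\mathbf u_{-i})|$, where the inner sum is over the tuples $(x,\mathbf u_{-i})$ to which $s$ leads.*
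3. *If $f\ge0$, then for each such tuple, $f_i(x,\mathbf u_{-i})$ is the probability that $i$ is asked at $x$ while the others are at $\mathbf u_{-i}$.*

Both lemmas are proved in Appendix A.

A nonnegative schedule never takes a move back. In that case, let nature make the referee's choices, and tell each player only the information set at which she is asked. The result is an EFG that realizes $P$. It can also be written as a turn-taking partially-observable Markov game (TT-POMG) in the sense of [4], with nonterminal states $(x,\mathbf u_{-i})$ and observations $x$.

## 3 From OMDPs to EFGs

Throughout this section there are two players. We use $x,u$ for player 1's information sets and sequences, and $y,v$ for player 2's.

### 3.1 The Construction

Let $p$ be a node of player 1's tree and $q$ a node of player 2's. For profiles $s$ that lead to both, define

$$F_{pq}(s)=P_s[z_1\succeq p\text{ and }z_2\succeq q],\qquad m(p,q)=\min_s F_{pq}(s).$$

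Thus $m(p,q)$ is the part of the probability of visiting both nodes that the players cannot remove by their actions from those nodes onward.

A *priority order* is a total order $<$ on $X_1\cup X_2$ in which every information set precedes its descendants. For example, all of $X_1$ may precede all of $X_2$. Given such an order, put

$$\theta(x,y)=m(x,y)\,\mathbf 1[x<y],\qquad \bar\theta(x,y)=m(x,y)\,\mathbf 1[y<x],$$

and define

$$f_1(x,v)=m(x,v)-\theta(x,v^-)-\sum_{y\in C(v)}\bar\theta(x,y),\tag{3}$$

$$f_2(y,u)=m(u,y)-\bar\theta(u^-,y)-\sum_{x\in C(u)}\theta(x,y).\tag{4}$$

**Theorem 1.** *A two-player black box is an OMDP system if and only if it is realized by an EFG with perfect recall. For every two-player OMDP system and every priority order, Equations (3) and (4) define a nonnegative schedule.*

The proof is in Appendix B. We call the resulting game $\Gamma_<$. As a TT-POMG, it has at most $|X_1||\Sigma_2|+|X_2||\Sigma_1|$ nonterminal states.

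For an example, let each player observe one bit ($x$ or $y$) and choose one bit ($a$ or $b$), with

$$W(xa,yb)=\tfrac14\big(\mathbf 1[y=a]+\mathbf 1[x=b]\big).\tag{5}$$

These weights sum to 1 under every profile, although each player's observation depends on the other's action. Here $m(x,y)=0$, and the formulas give

$$f_1(x,\emptyset)=f_2(y,\emptyset)=\tfrac14,\qquad f_2(y,xa)=\tfrac14\mathbf 1[y=a],\qquad f_1(x,yb)=\tfrac14\mathbf 1[x=b].$$

So nature tosses a coin to choose the first mover, shows her a random bit, and shows her action to the second mover.

### 3.2 The Order of Moves

Many games can realize the same system. Appendix B shows that

$$F_{xy}(s)=m(x,y)+\alpha_{xy}(s_1)+\beta_{xy}(s_2),\tag{6}$$

where $\alpha_{xy}$ and $\beta_{xy}$ each have minimum 0. The next theorem says that the mass $\alpha_{xy}$ must visit $x$ first, the mass $\beta_{xy}$ must visit $y$ first, and the mass $m(x,y)$ can go either way.

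**Theorem 2.** *In any EFG that realizes a two-player OMDP system, for all $x$, $y$, and all profiles $s$ leading to both,*

$$\alpha_{xy}(s_1)\ \le\ \Pr\nolimits_s[\text{play visits }x\text{ and later }y]\ \le\ \alpha_{xy}(s_1)+m(x,y).$$

*The game $\Gamma_<$ attains the upper bound whenever $x<y$, and the lower bound whenever $y<x$.*

In particular, a single game makes player 1 move as early as possible, for all pairs of information sets and all profiles at once. The proof is in Appendix C.

Call a game *timeable* if its plays all follow one priority order (cf. [8]). Form a directed graph on $X_1\cup X_2$ with an arc from each information set to each of its descendants, an arc $x\to y$ if $\alpha_{xy}\not\equiv0$, and an arc $y\to x$ if $\beta_{xy}\not\equiv0$.

**Corollary 1.** *A two-player OMDP system has a timeable realization if and only if this graph is acyclic.*

*Proof.* By Theorem 2 and its mirror image, an order followed by all plays must respect every arc. Conversely, let $<$ be a total order that respects the arcs. If $y<x$, then $\alpha_{xy}\equiv0$, so $\Gamma_<$ never visits $x$ and later $y$. The case $x<y$ is symmetric. □

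The system in Equation (5) has arcs in both directions. Theorem 1 therefore needs the unobserved turn-taking that TT-POMGs allow.

### 3.3 The Sequence Form

Fix two information trees. A game's *sequence-form payoff matrix* [13] has as its $(u,v)$ entry the sum, over terminal nodes with configuration $(u,v)$, of nature's probability times the payoff. Its *chance matrix* is the same sum with all payoffs equal to 1. Let $r_s$ be the 0/1 matrix of configurations to which $s$ leads, and let

$$\mathcal W=\{W\in\mathbb R_{\ge0}^{\Sigma_1\times\Sigma_2}:\langle W,r_s\rangle=1\text{ for all }s\}.$$

Let $\Xi$ be the set of matrices $\xi\ge0$ with $\xi(\emptyset,\emptyset)=1$ such that $\sum_a\xi(xa,v)=\xi(u,v)$ whenever $x\in C(u)$, and $\sum_b\xi(u,yb)=\xi(u,v)$ whenever $y\in C(v)$. These are the constraints of von Stengel and Forges [14], imposed on all pairs of sequences.

**Corollary 2.**

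1. *The chance matrices of games on these trees are exactly the points of $\mathcal W$. Every vertex of $\mathcal W$ is a 0/1 matrix.*
2. *For any real matrix $R$, the least $M$ for which $R$ is the payoff matrix of such a game with payoffs in $[-M,M]$ is $\max_{\xi\in\Xi}\sum_{u,v}|R(u,v)|\,\xi(u,v)$.*

*Proof.* For part 1, apply Lemma 1 and Theorem 1 with one outcome per configuration. Drawing all of nature's moves in advance writes any game as a mixture of games without chance, and their chance matrices are 0/1 points of $\mathcal W$.

For part 2, part 1 shows that a suitable game exists if and only if $|R|\le MW$ entrywise for some $W\in\mathcal W$. So we minimize $M$ over matrices $V\ge|R|$ with $\langle V,r_s\rangle=M$ for all $s$. The dual linear program maximizes $\langle|R|,\xi\rangle$ over matrices $\xi\ge0$ in the affine hull of the $r_s$.

One player's pure strategies span the solution space of her homogeneous constraints. Indeed, their convex hull consists of all nonnegative solutions with root value 1 [13], and it contains a strictly positive point. Hence the $r_s$ span the matrices whose rows and columns satisfy these constraints. The coefficients of a combination $\xi$ sum to $\xi(\emptyset,\emptyset)$, so the dual feasible set is $\Xi$. □

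## 4 Three or More Players

Theorem 1 does not extend to three players. The following is a standard example (cf. [3, 12, 15]). Each player has one information set and two actions. There are five outcomes,

$$000,\qquad 111,\qquad 01{*},\qquad {*}01,\qquad 1{*}0,$$

where $*$ means that the player is never called on. Every profile leads to exactly one of them, so weights equal to 1 define an OMDP system. In an EFG realizing it, some player moves first with positive probability, and so moves with positive probability under every profile. But each player is uncalled under some profile.

This system has no nonnegative schedule. However, a schedule with negative entries always exists, and its size can be controlled.

**Theorem 3.** *Every $n$-player OMDP system of horizon $H$ has a schedule with which, under every profile $s$, Algorithm 1 samples exactly from $P_s$ using at most*

$$\frac{(2H+1)^n-1}{2}$$

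*moves and takebacks in expectation.*

The bound counts interactions with the players, and not the work of computing the schedule. For comparison, rejection sampling draws $z$ with probability proportional to $W(z)$ and accepts it if the players' answers agree with it. If each player always moves $H$ times with $A$ actions, this takes $A^{nH}$ trials in expectation. Theorem 3 has no dependence on $A$. For instance, three players who move once need at most 13 steps on average.

Without chance, a referee that remembers earlier answers can do better.

**Theorem 4.** *Suppose every $P_s$ in an $n$-player OMDP system of horizon $H$ is a point mass. Then the outcome can be found by asking for the actions at no more than $n^2H$ information sets.*

The proofs are in Appendices D and E.

## 5 Related Work

The forward transformation and the OMDP are due to Greenwald, Li, and Sodomka [4]. Mailath, Samuelson, and Swinkels [10] study a related inverse problem, namely which structures in a normal form can be represented in a game tree. Jakobsen, Sørensen, and Conitzer [8] characterize when a *given* tree is timeable, and our example (5) is modeled on their untimeable games. Corollary 1 decides whether *any* tree with the given OMDPs is timeable.

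Witsenhausen [15] considered agents who each act once. He asked whether a unique solution of the closed-loop equations under every profile implies a causal order, and found that the implication fails beyond two agents. Robins and Gill [12] found the analogous failure for data that are missing at random.

Oreshkov, Costa, and Brukner [11] proved that two classical parties who each act once can always be explained by a random order. This is essentially the one-move case of Theorem 1. Baumeler and Wolf [3] describe classical three-party processes with no such explanation.

The closest framework to ours is the multi-round process matrix of Hoffreumon and Oreshkov [5], whose classical case corresponds to the weights of Lemma 1. They prove that every such process is an *affine* combination of ordered ones, which permits negative coefficients. Theorem 1 shows that for two classical parties, probabilities suffice for any number of rounds, provided the order may depend on the play. To our knowledge this is new. Theorem 3 gives, for any number of classical parties, a signed representation whose size is independent of the alphabets, and turns it into an exact simulation.

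Nonnegative weights that sum to 1 on every input also define the partition bound of Jain and Klauck [6]. When the weights are 0/1 and each outcome fixes at most $k$ variables, a standard procedure finds the outcome with $k^2$ queries [7], and this is nearly optimal in general [2]. Abbott, Mhalla, and Pocreau [1] study this gap for deterministic processes without causal order. Theorem 4 refines the standard procedure, using perfect recall to reduce $(nH)^2$ to $n^2H$.

Two of our tools are standard: running a Markov chain along a flow (Lemma 2), and the telescoping identity for a tensor product of operators (Appendix D).

## 6 Conclusion

We have shown that two-player EFGs with perfect recall are exactly the black boxes that present an OMDP to each player. The game can be read off from the OMDPs, as can the sharp limits on its order of moves. With more players, the same assumption still guarantees an exact implementation with takebacks.

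Two limitations remain. First, Theorem 1 assumes that each player's view is exactly an MDP, and we give no bound on the distance to a game when this holds only approximately. Second, Theorem 3 is only an upper bound. We do not know whether, for a fixed number of players, its dependence on the horizon can be made linear, as it is in Theorem 4.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* In an OMDP for player $i$, the probability of $z$ is zero unless $s_i$ leads to $z_i$. If it does, the probability is a product of transition probabilities that does not depend on $s_i$. So in an OMDP system, $P_s(z)$ vanishes outside the product set of profiles leading to $z$. Within that set, it is unchanged when one player changes her strategy, so it is constant. This gives (1).

Conversely, assume (1), and fix $i$ and $s_{-i}$. Let $w(z)=W(z)$ if $s_{-i}$ leads to the other coordinates of $z$, and let $w(z)=0$ otherwise. For a node $p$ of $i$'s tree and a strategy $s_i$ leading to $p$, put $G(p)=P_s[z_i\succeq p]$.

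By (1), $G(p)$ depends only on $i$'s actions at or below $p$. Also by (1), its complement $P_s[z_i\not\succeq p]$ does not depend on those actions. Hence $G(p)$ is the same for all $s_i$ leading to $p$. It follows that

$$G(\emptyset)=1,\qquad G(xa)=G(x),\qquad G(u)=\sum_{x\in C(u)}G(x)+\sum_{z:z_i=u}w(z).$$

Where $G(u)>0$, set $T(u,x)=G(x)/G(u)$ and $T(u,z)=w(z)/G(u)$. These are probability distributions. If $w(z)>0$, their product along the path to $z$ telescopes to $w(z)$, and otherwise $z$ is never reached. □

*Proof of Lemma 2.* Form a graph on the configurations to which $s$ leads. For each such $\mathbf u$, each $i$, and each $x\in C(u_i)$, join $\mathbf u$ to $(xa,\mathbf u_{-i})$, where $a=s_i(x)$. Give this edge capacity $|f_i(x,\mathbf u_{-i})|$. Direct it away from $\mathbf u$ if $f_i(x,\mathbf u_{-i})\ge0$, and toward $\mathbf u$ otherwise. Equation (2) becomes

$$\delta(\mathbf u)+\text{incoming capacity}=W(\mathbf u)+\text{outgoing capacity}.$$

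Call this common value $\Lambda(\mathbf u)$. The referee leaves $\mathbf u$ along an outgoing edge with probability equal to its capacity divided by $\Lambda(\mathbf u)$. It only visits vertices with $\Lambda>0$, so its choices are well defined.

Let $Q$ be its substochastic transition matrix on those vertices. As row vectors, $\Lambda=\delta+\Lambda Q$. Iterating gives $\sum_{k\ge0}\delta Q^k\le\Lambda$, so the expected number of visits to $\mathbf u$ is at most $\Lambda(\mathbf u)$. Hence the referee stops almost surely, and the expected number of crossings of each edge is at most its capacity. This proves part 2.

It also follows that each outcome to which $s$ leads is returned with probability at most $W(z)$. Both these probabilities and these weights sum to 1, so equality holds. This proves part 1.

If $f\ge0$, the graph is acyclic. Then $\sum_k\delta Q^k=\Lambda$ and no edge is crossed twice, which proves part 3. □

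## B Proof of Theorem 1

### B.1 Proof Plan

An EFG satisfies (1), with $W(z)$ the sum of nature's probabilities over the terminal nodes carrying $z$. So it gives an OMDP system.

For the converse, we first show that the two players affect $F_{pq}$ additively. This is the step that uses $n=2$. Additivity lets us compute $m(u,v)$ in two ways, from the parents of $u$ and $v$ and from their children. These two expressions give the two sides of Equation (2).

### B.2 Additivity

**Lemma 3.** *For all nodes $p$ and $q$,*

$$F_{pq}(s)=m(p,q)+\alpha_{pq}(s_1)+\beta_{pq}(s_2),$$

*where $\alpha_{pq}$ depends only on the actions at or below $p$, $\beta_{pq}$ depends only on the actions at or below $q$, and both have minimum 0. Moreover, $\alpha_{p\emptyset}\equiv0$ and $\beta_{\emptyset q}\equiv0$.*

*Proof.* By (1), among profiles leading to $p$ and $q$, the value of $F_{pq}$ depends only on the actions in the two subtrees. Fix all other actions, and write

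$$F_{pq}(s)=1-P_s[z_1\not\succeq p]-P_s[z_1\succeq p,\ z_2\not\succeq q].$$

By (1), the first probability on the right does not depend on player 1's actions at or below $p$. The second does not depend on player 2's actions at or below $q$. So $F_{pq}$ is a function of player 1's actions plus a function of player 2's. Subtracting the minimum from each gives the stated form.

If $q=\emptyset$, the second probability is zero, so $\alpha_{p\emptyset}\equiv0$. The last claim is symmetric. □

**Lemma 4.** *For all $x,y$, we have $m(x,y)=\min_a m(xa,y)=\min_b m(x,yb)$. For all $u,v$,*

$$m(u,v)=\delta(u,v)+m(u^-,v)+m(u,v^-)-m(u^-,v^-).\tag{7}$$

*Proof.* For any node $q$, the function $F_{xa,q}$ is the restriction of $F_{xq}$ to profiles that choose $a$ at $x$. The same holds for player 2. This gives the first claim.

Now let $u=xa$ and $v=yb$. Let $\alpha^*$ be the minimum of $\alpha_{xy}$ subject to choosing $a$, and $\beta^*$ the minimum of $\beta_{xy}$ subject to choosing $b$. By Lemma 3,

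$$m(u,y)=m(x,y)+\alpha^*,\quad m(x,v)=m(x,y)+\beta^*,\quad m(u,v)=m(x,y)+\alpha^*+\beta^*.$$

These imply (7). If $u=xa$ and $v=\emptyset$, then (7) reads $m(xa,\emptyset)=m(x,\emptyset)$, which holds because $\alpha_{x\emptyset}\equiv0$. The case $u=\emptyset\ne v$ is symmetric. Finally, $m(\emptyset,\emptyset)=1$. □

**Lemma 5.** *Fix $u,v$, and let $x$ range over $C(u)$ and $y$ over $C(v)$. Then*

$$m(x,v)\ge\sum_y m(x,y),\qquad m(u,y)\ge\sum_x m(x,y),\tag{8}$$

$$m(u,v)=W(u,v)+\sum_x m(x,v)+\sum_y m(u,y)-\sum_{x,y}m(x,y).\tag{9}$$

*Proof.* For profiles leading to $u$ and $v$, define

$$g_x=P_s[z_1\succeq x,\ z_2=v]+\sum_y\alpha_{xy},\qquad h_y=P_s[z_1=u,\ z_2\succeq y]+\sum_x\beta_{xy}.$$

Both are nonnegative. The function $g_x$ depends only on the actions at or below $x$, and $h_y$ only on those at or below $y$.

Split the outcomes according to each player's next information set, if there is one. Lemma 3 gives

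$$\begin{aligned}
F_{xv}&=g_x+\sum_y\big(m(x,y)+\beta_{xy}\big),\\
F_{uy}&=h_y+\sum_x\big(m(x,y)+\alpha_{xy}\big),\\
F_{uv}&=W(u,v)+\sum_x g_x+\sum_y h_y+\sum_{x,y}m(x,y).
\end{aligned}$$

In each line, the nonconstant summands depend on disjoint subtrees, so they can be minimized separately:

$$\begin{aligned}
m(x,v)&=\min g_x+\sum_y m(x,y),\\
m(u,y)&=\min h_y+\sum_x m(x,y),\\
m(u,v)&=W(u,v)+\sum_x\min g_x+\sum_y\min h_y+\sum_{x,y}m(x,y).
\end{aligned}$$

The first two lines give (8). Substituting them into the third gives (9). □

### B.3 Checking the Schedule

**Nonnegativity.** Suppose that $v\ne\emptyset$ and $x<v^-$. Then $x<y$ for every $y\in C(v)$, so by Lemma 4,

$$f_1(x,v)=m(x,v)-m(x,v^-)\ge0.$$

Otherwise $\theta(x,v^-)=0$, so by (8),

$$f_1(x,v)\ge m(x,v)-\sum_{y\in C(v)}m(x,y)\ge0.$$

The argument for $f_2$ is symmetric.

**Conservation.** Fix $(u,v)$, let $x$ range over $C(u)$ and $y$ over $C(v)$, and put

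$$L=\sum_x\theta(x,v^-)+\sum_y\bar\theta(u^-,y).$$

Since $\theta+\bar\theta=m$, the left side of (2) is

$$\delta(u,v)+m(u^-,v)+m(u,v^-)-m(u^-,v^-)-L.$$

The right side of (2) is

$$W(u,v)+\sum_x m(x,v)+\sum_y m(u,y)-\sum_{x,y}m(x,y)-L.$$

By (7) and (9), both equal $m(u,v)-L$. So $f$ is a nonnegative schedule, and Lemma 2 completes the proof. □

## C Proof of Theorem 2

Fix a realization, and consider profiles leading to $x$ and $y$. Let $E_{xy}(s)$ be the probability of visiting $x$ and later $y$. Let $E_{yx}(s)$ be the probability of the reverse order.

If a play visits $x$ and later $y$, then player 2's moves before $y$ are those on the path to $y$. Player 1's moves are on the path to $x$, or at or below $x$. Hence $E_{xy}$ depends only on player 1's actions at or below $x$. Likewise, $E_{yx}$ depends only on player 2's actions at or below $y$.

Since $E_{xy}+E_{yx}=F_{xy}$, Equation (6) gives

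$$E_{xy}-\alpha_{xy}=m(x,y)+\beta_{xy}-E_{yx}.$$

The two sides depend on different players, so both equal a constant $c$. Evaluating the left side where $\alpha_{xy}=0$ shows that $c=\min E_{xy}\ge0$. Evaluating the right side where $\beta_{xy}=0$ shows that $c\le m(x,y)$. This proves the bounds.

It remains to show that $c=\theta(x,y)$ in $\Gamma_<$. By part 3 of Lemma 2, $E_{xy}(s)$ is the sum of $f_2(y,u)$ over the sequences $u\succeq x$ to which $s_1$ leads. Rewrite (4) as

$$f_2(y,u)=\big[m(u,y)-m(u^-,y)\big]+\theta(u^-,y)-\sum_{x'\in C(u)}\theta(x',y).$$

In the sum over $u$, the $\theta$ terms telescope to $\theta(x,y)$. By Lemma 4, the bracketed terms are nonnegative. They all vanish if $s_1$ picks, at each $x'\succeq x$, an action $a$ minimizing $m(x'a,y)$. Thus $c=\min E_{xy}=\theta(x,y)$. □

## D Proof of Theorem 3

### D.1 One Player

Fix a reference strategy for each player. For a node $p$ of player $i$'s tree, let $s_i^p$ be the strategy that takes the actions on the path to $p$ and follows the reference everywhere else.

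For a function $D:\Sigma_i\to\mathbb R$, let $V_D(p)$ be the sum of $D(u)$ over the sequences $u\succeq p$ to which $s_i^p$ leads. Then

$$V_D(u)=D(u)+\sum_{x\in C(u)}V_D(x).\tag{10}$$

Define three linear operators, the last acting on functions $g:X_i\to\mathbb R$:

$$(K_iD)(x)=V_D(x),\qquad(\Pi_iD)(u)=V_D(u)-V_D(u^-),\qquad(\partial_ig)(u)=g(u^-)-\sum_{x\in C(u)}g(x).$$

If $D$ is viewed as a reward, then $K_iD$ is the value function of the reference policy, and $\Pi_iD$ is its advantage function away from the root. Equation (10) gives

$$I=\Pi_i+\partial_iK_i.\tag{11}$$

Let $\langle D,s_i\rangle$ be the sum of $D$ over the sequences to which $s_i$ leads. The strategies $s_i^{xa}$ and $s_i^x$ can differ only at $x$, so

$$(\Pi_iD)(\emptyset)=\langle D,s_i^\emptyset\rangle,\qquad(\Pi_iD)(xa)=\langle D,s_i^{xa}\rangle-\langle D,s_i^x\rangle.\tag{12}$$

### D.2 The Schedule

Let these operators act on the $i$th coordinate of functions of configurations. Operators for different players commute. We claim that

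$$\Pi_1\cdots\Pi_nW=\delta.\tag{13}$$

Consider a configuration with $k$ nonempty coordinates. By (12), the left side there is an alternating sum of $2^k$ terms. Each term is the total weight of the configurations to which some profile leads, and so equals 1. The sum is therefore 1 if $k=0$ and 0 otherwise, which proves the claim.

Now define

$$f_i=K_i\Pi_1\cdots\Pi_{i-1}W.$$

By (11) and (13),

$$\sum_i\partial_if_i=\sum_i(I-\Pi_i)\Pi_1\cdots\Pi_{i-1}W=W-\delta.$$

This is Equation (2), so $f$ is a schedule.

### D.3 Bounding the Cost

For a function $D$ on configurations, or on tuples $(x,\mathbf u_{-i})$, let $\|D\|$ be the maximum over profiles $s$ of the sum of $|D|$ over the tuples to which $s$ leads. Then $\|W\|=1$.

**Lemma 6.** *For every function $D$ on configurations, $\|K_iD\|\le H\|D\|$ and $\|\Pi_iD\|\le(2H+1)\|D\|$.*

*Proof.* Fix $s$ and one level of player $i$'s tree. Let $s_i'$ follow $s_i$ at the information sets strictly above that level, and the reference strategy elsewhere.

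Let $p$ range over the nodes at that level to which $s_i$ leads. Their subtrees are disjoint, and $s_i'$ leads to every sequence counted in the definition of the value at $p$. So, summing also over the $\mathbf u_{-i}$ to which $s_{-i}$ leads,

$$\sum_{\mathbf u_{-i}}\sum_p\big|V_{D(\cdot,\mathbf u_{-i})}(p)\big|\ \le\sum_{\mathbf u:\ (s_i',s_{-i})\text{ leads to }\mathbf u}|D(\mathbf u)|\ \le\ \|D\|.$$

There are at most $H$ levels of information sets, which gives the first bound.

For the second, apply the triangle inequality to $V_D(u)-V_D(u^-)$. There are at most $H+1$ levels of sequences. Each information set to which $s_i$ leads equals $u^-$ for exactly one sequence $u$ to which $s_i$ leads, so these terms contribute at most $H$ further levels. □

By Lemmas 2 and 6, the expected number of moves and takebacks is at most

$$\sum_{i=1}^n\|f_i\|\le H\sum_{i=1}^n(2H+1)^{i-1}=\frac{(2H+1)^n-1}{2}.\qquad\square$$

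## E Proof of Theorem 4

The referee works in rounds. In each round, it extends the answers received so far to an arbitrary profile, and computes that profile's outcome $z$.

If every information set on the paths to $z_1,\dots,z_n$ has been answered, the referee returns $z$. This is correct by (1). Otherwise, it asks each player for her action at the first unanswered information set on her path, if there is one.

Let $z^*$ be the true outcome. We claim that every round with a question obtains a new answer on one of the paths of $z^*$. This is immediate if $z=z^*$.

If $z\ne z^*$, then $W(z)=W(z^*)=1$, so no profile leads to both. Hence, for some player $i$, the paths to $z_i$ and $z_i^*$ take different actions at a common information set $x$. Both paths agree with the answers so far, so $x$ is unanswered. The question put to player $i$ is therefore at $x$ or at an ancestor of $x$. In either case, it lies on the path to $z_i^*$.

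The paths of $z^*$ contain at most $nH$ information sets. So there are at most $nH$ rounds with questions, and each has at most $n$ of them. □
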